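\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\LTLf}{LTL$_f$}
\newcommand{\D}{\mathcal{D}}
\newcommand{\be}{\mathrm{be}}
\newcommand{\str}{\mathrm{str}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\cnt}{\mathrm{cnt}}
\newcommand{\ans}{\mathrm{ans}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\enc}[1]{\langle #1\rangle}

\title{The Size of \LTLf{} Best-Effort Plans:\\ A Trichotomy for Nondeterministic Planning Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large best-effort plans must be in each fixed fully observable nondeterministic planning domain. Plans are finite-state controllers, and goals are \LTLf{} formulas over the fluents with at most $n$ distinct subformulas. We prove that the worst-case size of a smallest best-effort plan is $n^{O(1)}$, or $2^{n^{\Theta(1)}}$, or $2^{2^{\Theta(n)}}$, and we give graph conditions on the domain that say which case holds. We classify strong plans in the same way, and the two classifications differ. In a domain with two states, one memoryless plan is strong whenever a strong plan exists, and another is cooperative whenever a cooperative plan exists, yet best-effort plans need doubly exponential size.
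\end{abstract}

\section{Introduction}

A best-effort strategy is one that no other strategy outperforms against all environments at once \cite{Ber07,Fae08,ADR21}. De Giacomo, Parretti and Zhu \cite{DPZ23} showed how to compute such strategies in fully observable nondeterministic (FOND) domains, for goals in Linear Temporal Logic on finite traces (\LTLf) \cite{DV13}. Their algorithm merges a strong and a cooperative solution, both computed on the product of the domain with a deterministic automaton for the goal. For a goal of size $n$ it returns a controller of size $2^{2^{O(n)}}$. In their experiments it is only a little slower than computing either solution alone.

In planning, one domain usually serves many goals. This raises two questions. In which domains can the doubly exponential bound be lowered? And are best-effort solutions small whenever strong and cooperative solutions are? We answer both. Our contributions are:
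\begin{itemize}
\item A classification of all domains by the worst-case size of best-effort controllers, which is polynomial, exponential or doubly exponential, and a companion classification for strong controllers (Theorem~\ref{thm:main}).
\item A two-state domain with memoryless strong and cooperative solutions and doubly exponential best-effort solutions (Corollary~\ref{cor:two}). A gap between the best-effort and strong classes needs two actions with strictly nested sets of outcomes (Corollary~\ref{cor:nested}).
\item A singly exponential synthesis algorithm for a subclass of the domains that have small controllers (Proposition~\ref{prop:time}).
\end{itemize}
The lower bounds are unconditional. As in \cite{DPZ23}, goals mention fluents and not actions, and the size of a goal is its number of subformulas. We count equal subformulas once. At the end of Section~\ref{sec:lower} we give a three-state separation that also holds for formula length.

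The 2EXPTIME-hardness of planning for \LTLf{} goals \cite{DR18,ADR20,DPZ23} concerns particular hard domains, in which strong planning is already hard. Doubly exponential lower bounds for automata go back to \cite{CKS81,KV05}, and we reuse their set-membership language. They do not by themselves bound controllers, since an agent may steer away from histories that are hard to remember. Counter encodings under the same prefix semantics appear in \cite{BLTVW23}. The closest classification we know is that of Kuhtz and Finkbeiner \cite{KF11}, who separate Kripke frames with and without branching components for LTL model checking. We use that distinction too. On memory, Faella \cite{Fae08} gave a game whose goal has positional winning strategies but no positional undominated strategy. For reachability goals, positional strong and weak policies do merge into a positional best-effort policy \cite{ADR21,ANR26}. Bouyer et al.~\cite{BFRV22} study the memory needed to win when a regular objective is fixed and the arena varies.

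\medskip\noindent\textbf{Running Example.}
A robot works next to a human, and a single fluent says whether a block is on a shelf (state $1$) or on the table (state $0$). The robot can \emph{lower} the block, which always leads to $0$. It can also \emph{raise} it, which leads to $1$ unless the human interferes, in which case it leads to $0$. Call this domain $\D_2$. Against an adversary, raising never helps, so always lowering is a strong solution whenever there is one. With a helpful human, always raising permits every trace, so it is a cooperative solution whenever there is one. The only task left to a best-effort robot is to know when to do which. We show that this can take exponentially many bits of memory.

\section{Preliminaries}

\noindent\textbf{Goals.}
\LTLf{} formulas are interpreted on finite nonempty traces. They use Boolean connectives, strong next $\X$, until $\U$, and the derived operators $\F$ and $\G$. Let $\varphi$ have $n$ distinct subformulas. The \emph{type} of a trace is the set of subformulas that it satisfies. The type of $sx$ is determined by the letter $s$ and the type of $x$. So replacing a suffix by one of the same type preserves satisfaction, and $\varphi$ has an NFA with at most $2^n+1$ states.

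We also use the stuttering property of LTL (see \cite{KS05}):
\begin{equation}\label{eq:stutter}
\text{whether } uv^jx\models\varphi \text{ does not depend on } j\ge n+1 .
\end{equation}
To see this, list the subformulas $\theta_1,\dots,\theta_n$ from the inside out, and let $v'$ be a nonempty suffix of $v$. By induction, the truth of $\theta_i$ on $v'v^jx$ is independent of $j\ge i$: an until is either decided within $v'v$ or postponed to $v^{i-1}x$.

\medskip\noindent\textbf{Domains.}
A domain $\D$ has a finite set $S$ of reachable states, which are distinct valuations of the fluents, and an initial state $s_0$. Every state has an applicable action, and the environment chooses one of the action's possible outcomes. We identify an action at $s$ with its nonempty \emph{set of outcomes} $a\subseteq S$. A \emph{history} is a finite sequence of states from $s_0$ that the actions allow. The domain is fixed throughout, and all hidden constants may depend on it. In particular, each state $s$ is described by a formula of constant size, also written $s$.

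A history is \emph{successful} if one of its prefixes satisfies the goal. It is \emph{winning} if the agent can force success from it, \emph{losing} if it has no successful extension, and \emph{pending} otherwise. Write $g\equiv g'$ if $g$ and $g'$ end in the same state and, for all $x$, $gx$ is successful iff $g'x$ is. By \eqref{eq:stutter}, for $p=n+2$ and histories of the following forms,
\begin{equation}\label{eq:pump}
g\,v^{p}\equiv g\,v^{p+1}.
\end{equation}

\medskip\noindent\textbf{Best-Effort Solutions.}
A strategy is \emph{strong from} a history $h$ if all its plays from $h$ become successful. It is a \emph{cooperative} solution if some play from $s_0$ does. We use the Maximality Condition \cite[Theorem~2]{DPZ23} (see also \cite{Ber07,Fae08,ADR21}). It says that a strategy is best-effort iff every history $g$ consistent with it satisfies:
\begin{itemize}
\item[(M1)] if $g$ is winning, the strategy is strong from $g$;
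\item[(M2)] if $g$ is not losing, some consistent extension of $g$ is successful.
\end{itemize}
A strategy is \emph{best-effort from $h$} if, when started at $h$, it satisfies (M1) and (M2) at all consistent extensions of $h$. If $h$ is winning, this is the same as being strong from $h$.

\section{Framework}

\subsection{Controllers}

A \emph{controller} is a finite graph with an initial node. Each node carries a state and an action $a$ at that state, and has one successor node carrying $t$ for each $t\in a$. Its \emph{size} is its number of nodes. A transducer with $m$ memory states gives a controller of size at most $m|S|$.

\begin{definition}
Let $\be_\D(n)$ be the least $m$ such that every goal of size at most $n$ has a best-effort controller of size at most $m$. Let $\str_\D(n)$ be the least $m$ such that, for every such goal and every winning history $h$, some controller of size at most $m$ is strong from $h$.
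\end{definition}

The construction of \cite{DPZ23} bounds both functions by $2^{2^{O(n)}}$.

\subsection{Classifying Domains}

The \emph{graph} of $\D$ has an edge $s\to t$ if $t$ belongs to an action at $s$. An action is \emph{minimal} if no action at the same state is a proper subset of it. The \emph{core} is the subgraph on $S$ that keeps only the edges of minimal actions. A \emph{decision} is a state with at least two actions, and a \emph{core decision} is a state with at least two minimal actions.

A \emph{component} of either graph is a strongly connected component. It is \emph{branching} if one of its states has two successors inside it, and \emph{flat} otherwise. A branching component $C$ of the core is \emph{free} if every minimal action at a state of $C$ that meets $C$ is a singleton. Otherwise it is \emph{contested}. A free component always contains a core decision. Reachability includes paths of length zero. Consider two conditions:
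\begin{itemize}
\item[(A)] Some component $C$ of the graph reaches a decision and contains an edge $s\to t$ such that every action at $s$ containing $t$ also contains another state of $C$.
\item[(B)] Within the core, some contested component reaches a core decision or is reachable from a free component.
\end{itemize}

\begin{theorem}[Trichotomy]\label{thm:main}
Let $\D$ be a domain.
\begin{enumerate}
\item If (A) or (B) holds, then $\be_\D(n)=2^{2^{\Theta(n)}}$. If both fail and some branching component of the graph reaches a decision, then $2^{\Omega(n)}\le\be_\D(n)\le 2^{n^{O(1)}}$. In all other cases $\be_\D(n)\le n^{O(1)}$.
\item If (B) holds, then $\str_\D(n)=2^{2^{\Theta(n)}}$. If (B) fails and there is a free component, then $2^{\Omega(n)}\le\str_\D(n)\le 2^{n^{O(1)}}$. In all other cases $\str_\D(n)\le n^{O(1)}$.
\end{enumerate}
\end{theorem}

The conditions can be tested in polynomial time on the explicit domain. Condition (A) holds, for instance, in every strongly connected domain that has a decision and in which every action has at least two outcomes.

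\begin{corollary}\label{cor:two}
In $\D_2$, a fixed memoryless strategy is strong from every winning history of every goal. Another is a cooperative solution for every goal that has one. However, $\be_{\D_2}(n)=2^{2^{\Theta(n)}}$.
\end{corollary}
\begin{proof}
Both states have the actions $\{0\}$ and $\{0,1\}$. Every strategy allows the play that $\{0\}$ forces, and $\{0,1\}$ allows every play. The edge $0\to1$ witnesses (A).
\end{proof}

\begin{corollary}\label{cor:nested}
If no action is a proper subset of another action at the same state, then $\be_\D$ and $\str_\D$ fall in the same one of the three classes.
\end{corollary}
\begin{proof}
The graph is then its own core. A component witnessing (A) is contested, so (A) implies (B). If (B) fails, the branching components that reach a decision are exactly the free ones.
\end{proof}

Theorem~\ref{thm:main} follows from the upper bounds of Section~\ref{sec:upper} and the lower bounds of Section~\ref{sec:lower}.

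\section{Synthesizing Small Controllers}\label{sec:upper}

\subsection{Strong Solutions}

\begin{lemma}\label{lem:strong}
If (B) fails, then $\str_\D(n)\le 2^{n^{O(1)}}$. If in addition no component is free, then $\str_\D(n)\le n^{O(1)}$.
\end{lemma}
\begin{proof}
Call a state \emph{settled} if it reaches no core decision in the core. A settled state has a least action, whose outcomes are again settled. From a winning history ending in a settled state, always playing the least action is strong, because any other strategy allows all its plays.

Let $h$ be winning and not yet successful. A \emph{winning tree} is a finite tree of histories with root $h$ and successful leaves, in which the children of each inner node are given by a minimal action. One exists by K\"onig's lemma. Take one, $T$, with the fewest nodes. Its inner nodes are not successful, so its leaves satisfy $\varphi$.

Let $T'$ consist of the nodes whose branch from the root meets no contested component. Since (B) fails, $T'$ contains every node that ends in an unsettled state. It also contains all descendants of nodes that end in a free component. Each node of $T'$ has at most one child in its own core component. So $T'$ splits into maximal paths that stay in one component, which we call \emph{segments}.

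A segment in a flat component has length $O(n)$. Otherwise it contains two equivalent nodes by \eqref{eq:pump}, and grafting the lower subtree at the upper node shrinks $T$. In a free component, all nodes of a segment but the last have a single child. Hence every segment has $O(n)$ child segments. Segments are nested to depth at most $|S|$, so there are $n^{O(1)}$ of them. This proves $|T'|\le n^{O(1)}$ if no component is free.

Consider a segment in a free component. Everything below it lies in $T'$, so there are $n^{O(1)}$ leaves below it. Label each node of the segment with its last state and, for each of these leaves, the type of the suffix of that leaf starting at this state. If two nodes had the same label, grafting would again give a smaller winning tree. So the segment has length $2^{n^{O(1)}}$.

The controller follows $T'$ and plays least actions after leaving it.
\end{proof}

\subsection{Best-Effort Solutions}

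Suppose (A) fails. Inside a component that reaches a decision, the agent can then follow any path, unless the environment leaves the component. But the agent may be unable to leave the component itself. The environment can refuse an exit in several ways, as often as it likes, and (M2) obliges the agent to keep trying while there is hope. The next lemma finds a short history at which every refusal is either final or can be undone. Its nested powers are a familiar device from the theory of aperiodic monoids.

\begin{lemma}[Return Lemma]\label{lem:return}
Let $L\neq\emptyset$ be accepted by an NFA with $N$ states over $m$ letters, and let $p\ge2$. There is a word $g\in L$ of length $(pN)^{O(m)}$ with the following property. For every letter $c$ such that $gc$ is a prefix of a word of $L$, the word $g$ ends with $z_c^{\,p}$ for some $z_c$ that begins with $c$.
\end{lemma}
\begin{proof}
Delete the states from which no word is accepted. Let $[q]$ be the strongly connected component of a state $q$. Let $R_q(v)$ be the set of letters $c$ such that $vc$ has a run from $q$ into $[q]$.

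Among the words accepted from $q$, choose $v_q$ with $R_q:=R_q(v_q)$ maximal under inclusion, and shortest with this set. At most $m+1$ runs witness its acceptance and the letters of $R_q$. Their tuple of states cannot repeat, so $|v_q|<N^{m+1}$. By maximality,
\begin{equation}\label{eq:max}
R_q(\ell v_q)=R_q\quad\text{whenever $\ell$ labels a loop at $q$.}
\end{equation}
Let $R_q=\{c_1,\dots,c_r\}$. Choose $y_i$ with $|y_i|<N$ so that $v_qc_iy_i$ labels a loop at $q$. Put
\[
x_i=c_iy_iv_q,\qquad e_0=\varepsilon,\qquad e_i=e_{i-1}(x_ie_{i-1})^p,\qquad f_q=v_qe_r .
\]
The word $f_q$ has length $(pN)^{O(m)}$ and has the form $\ell v_q$ for a loop $\ell$ at $q$. Since $e_i$ ends with $e_{i-1}$, the word $f_q$ ends with $(x_ie_{i-1})^p$ for every $i$.

We now grow a prefix $w$ of a word of $L$, starting from $\varepsilon$, in phases. Suppose a phase starts with $w=u$. For each state $q$ that the NFA can reach on $u$, in turn, write the current word as $w=uv$ and proceed as follows.
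\begin{enumerate}
\item If $v$ has no run from $q$ into $[q]$, skip $q$.
\item Otherwise choose $y$ with $|y|<N$ so that $vy$ labels a loop at $q$. Let $g=wyf_q$, which is in $L$.
\item If every letter $c$ for which $gc$ is a prefix of a word of $L$ lies in $R_q$, return $g$. Otherwise set $w:=gc$ for such a letter $c\notin R_q$.
\end{enumerate}
A returned word has the required property. If no word is returned, then by \eqref{eq:max} the part of $w$ after $u$ now has no run from $q$ into $[q]$, and neither has any extension of it. So every run on $w$ changes component during every completed phase. As $w$ always has a run, fewer than $N$ phases are completed. A word is therefore returned after at most $N^2$ extensions.
\end{proof}

\begin{lemma}\label{lem:be}
If (A) and (B) fail, then $\be_\D(n)\le2^{n^{O(1)}}$. If in addition no branching component of the graph reaches a decision, then $\be_\D(n)\le n^{O(1)}$.
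\end{lemma}
\begin{proof}
We build a controller that is best-effort from a given history $h$. The induction is on the number of components of the graph that are reachable from the component $C$ in which $h$ ends. If $h$ is winning, use Lemma~\ref{lem:strong}. If $h$ is losing, or $C$ reaches no decision, any memoryless strategy will do.

Otherwise, let $L$ consist of the words $w\in C^*$ such that some history $hwx$ satisfies $\varphi$, with $x$ empty or beginning outside $C$. This language is nonempty. The product of the graph with the NFA for $\varphi$ gives an NFA for $L$ with $2^{O(n)}$ states, whatever $h$ is. If $C$ is flat, the words of $L$ are prefixes of a single periodic word, and by \eqref{eq:stutter} $O(n)$ states suffice.

Apply Lemma~\ref{lem:return} with $p=n+2$ to obtain $g$ and the words $z_c$. Each $hgz_c$ is a history, because $z_cz_c$ is a factor of $g$. By \eqref{eq:pump}, $hgz_c\equiv hg$. Form the path of histories from $h$ to $hg$. For each $z_c$, add the path from $hg$ to $hgz_c$ and identify its end with $hg$. These $O(|g|+1)$ histories are the main nodes of the controller, and none of them is losing. They act as follows.
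\begin{itemize}
\item At a winning node, switch to a strong controller from that history.
\item At a pending node other than $hg$, let $t$ be the next state on its path. Play an action $a$ with $a\cap C=\{t\}$, which exists because (A) fails.
\item If $hg$ is pending, then $g\in L$ gives a successor $t\notin C$ such that $hgt$ is not losing. Play an action containing $t$. On an outcome $c\in C$, enter the path for $z_c$ if $gc$ is a prefix of a word of $L$. If it is not, then $hgc$ is losing, and we continue with any memoryless strategy.
\item On any outcome outside $C$, switch to the controller given by induction for the node's history extended by that outcome.
\end{itemize}
At a main node, the actual history is equivalent to the node's history. So (M1) holds. From a pending main node, the paths lead either to a winning node or through $hg$ to the non-losing exit $t$. So (M2) holds.

Each main node calls at most $|S|$ further controllers, and the recursion has depth at most $|S|$. This proves the first bound. Under the additional hypothesis, the construction is only applied to flat components, so $|g|\le n^{O(1)}$. There is also no free component, so Lemma~\ref{lem:strong} gives polynomial strong controllers.
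\end{proof}

\subsection{Computational Complexity}

Theorem~\ref{thm:main} concerns size. If contested components are absent altogether, the running time can be lowered as well.

\begin{proposition}\label{prop:time}
If (A) fails and no component is contested, a best-effort controller can be computed in time $2^{n^{O(1)}}$.
\end{proposition}
\begin{proof}
In the proof of Lemma~\ref{lem:strong} we now have $T'=T$. So a smallest winning tree has at most $B=n^{O(1)}$ leaves. We derive pairs $(s,\Gamma)$, where $\Gamma$ is a set of at most $B$ types. Start from the pairs in which $\Gamma$ holds just the type of the one-letter trace $s$. Given a minimal action $a$ at $s$ and derived pairs $(t,\Gamma_t)$ for $t\in a$, derive the pair obtained by prepending $s$ to all types in $\bigcup_t\Gamma_t$, if it respects the bound $B$. There are $2^{n^{O(1)}}$ pairs.

A history $h's$ that is not yet successful is winning iff, for some derived $(s,\Gamma)$, prepending $h'$ to every type in $\Gamma$ makes $\varphi$ true. The first derivations of the pairs then form a strong controller. Testing whether a history is losing, and the choices in Lemma~\ref{lem:return}, are graph searches in products of a constant number of NFAs. The construction of Lemma~\ref{lem:be} handles $2^{n^{O(1)}}$ histories, each of length $2^{n^{O(1)}}$.
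\end{proof}

\section{Lower Bounds}\label{sec:lower}

Each construction has a parameter $k\ge4$ and gives a goal of size $O(k)$. We put $K=2^k$ and $[K]=\{0,\dots,K-1\}$.

\subsection{Writing Bits in a Domain}

Fix a state $s$, and let $us$ be a shortest history ending in $s$. In each construction, every trace satisfying the goal is a history that begins with $us$, and there is such a trace. By (M2), every best-effort controller is consistent with $us$. It therefore suffices to bound the controllers that are best-effort from $us$. If $us$ is winning, the same bound applies to $\str_\D$.

A \emph{loop} is a word $\lambda$ that contains $s$ exactly at its first position and for which $\lambda s$ is a path. Fix a successor $t_1$ of $s$ and a finite set of loops. A loop \emph{spells} $1$ if the second state of $\lambda s$ is $t_1$, and $0$ otherwise. We write $\enc{w}$ for $u$ followed by loops that spell $w\in\{0,1\}^*$. If one of $\enc{w}s$ and $\enc{w'}s$ is a prefix of the other, the same holds for $w$ and $w'$. Except in Lemma~\ref{lem:A}, we use just two loops $\lambda_0,\lambda_1$, through successors $t_0\ne t_1$.

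A family of languages of bit strings is \emph{short} if, apart from the empty word, it is defined by \LTLf{} formulas of size $O(k)$. Short languages are closed under Boolean operations. They are also closed under $L\mapsto\{w: wb\in L\}$ for a bit $b$, since every subformula has a known truth value at the added position.

\begin{lemma}\label{lem:code}
If $L$ is short and $\tau$ is a fixed word beginning with $s$, then $\{\enc{w}\tau:w\in L\}$ is defined by a formula of size $O(k)$. The same holds if $\tau$ ranges over a set, defined by a formula of size $O(k)$, of words that contain $s$ exactly at their first position.
\end{lemma}
\begin{proof}
Let $\theta$ define the permitted words $\tau$. In both cases $\theta$ holds at no more than one position of a trace. Put $\mathit{code}=s\wedge\X\F\theta$. Require that the trace begins with $us$, that $\F\theta$ holds, and that every $\mathit{code}$ position begins $\lambda s$ for one of the loops. This defines the traces $\enc{w}\tau$. Now translate the formula for $L$ recursively:
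\[
\text{atom}\mapsto \X t_1,\qquad
\X\psi\mapsto\X(\neg \mathit{code}\U(\mathit{code}\wedge\psi')),\qquad
\psi_1\U\psi_2\mapsto(\mathit{code}\to\psi_1')\U(\mathit{code}\wedge\psi_2'),
\]
where primes denote translations. Evaluate the result at position $|u|$, and treat $w=\varepsilon$ separately.
\end{proof}

A tuple of $m=O(k)$ bits is written as the \emph{block} $11\,0x_1\,0x_2\cdots0x_m\,0$. In a sequence of blocks, $11$ occurs exactly at the block starts. From a block start, the bits of that block and of the next are read by iterating $\X$. The bits of the last block are read by formulas $\F(\mathit{last}\wedge\cdots)$, where $\mathit{last}$ marks its start. These formulas have $O(k)$ subformulas in total, and so do comparison and increment of the numbers that they encode. Stating the constraints bit by bit, with weak next, handles sequences whose last block is unfinished. We use these facts below without further comment.

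A \emph{cell} is a block $(i,b)$ with an \emph{address} $i$ followed by a \emph{flag} bit $b$. A \emph{ladder} is a sequence of cells that starts at address $0$, in which $(i,1)$ is followed by address $i+1$ and $(i,0)$ by address $0$. A ladder splits into \emph{rounds}
\[
(0,1)(1,1)\cdots(x-1,1)(x,0),
\]
and we call $x$ the \emph{height} of the round.

\subsection{The Exponential Bound}

\begin{lemma}\label{lem:exp}
Suppose $s$ has successors $t_0\ne t_1$ in its component of the graph, and an action that omits $t_1$. Then $\be_\D(n)\ge2^{\Omega(n)}$. If some component is free, then $\str_\D(n)\ge2^{\Omega(n)}$.
\end{lemma}
\begin{proof}
Call a sequence of blocks over $[K]$ \emph{complete} if the factor $0,1,\dots,K-1$ occurs at its end and nowhere else. This is a short language. The goal consists of the traces $\enc{w}st$ with $w$ complete and $t\ne t_1$ a successor of $s$.

Let $w$ be a sequence of blocks such that $\enc{w}s$ is consistent with the controller. If $w$ is complete, this history is winning and its extension by $t_1$ is losing. So the controller omits $t_1$ there. If no prefix of $w$ is complete, the history is not losing, and every satisfying extension continues with $t_1$, because blocks begin with $1$. So the controller allows $t_1$ there.

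Take a shortest complete $w$ for which $\enc{w}s$ is consistent. If the controller were in the same node at two block boundaries, we could cut out the part between them. The resulting consistent word has no complete prefix, yet the controller omits $t_1$ after it. This is a contradiction, so there are at least $K$ nodes.

In a free component, choose $s,t_0,t_1$ and both loops in that component of the core. Singleton actions then enforce any word, and $\{t_0\}$ omits $t_1$. So $us$ is winning.
\end{proof}

\subsection{Condition (A)}

The difficulty here is visible in $\D_2$. The agent can write a $0$ whenever it likes, so it can try to overwrite whatever the environment has written. We give a goal under which it can keep trying for the goal only by letting the environment store data. It must then either remember the data or count down from a doubly exponential number.

\begin{lemma}\label{lem:A}
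If (A) holds, then $\be_\D(n)\ge2^{2^{\Omega(n)}}$.
\end{lemma}
\begin{proof}
Let $s\to t_1$ be the edge in (A). Fix one loop through each successor of $s$ in $C$. Whenever the agent allows a $1$ to be spelled, it also allows a $0$. Fix a path $\pi$ from $s$ to a decision $d$, and actions $a,a'$ at $d$ with a state $t^*\in a'\setminus a$.

\smallskip\noindent\emph{The countdown.}
Call the elements of $[K]$ \emph{levels}. A \emph{record} of a sequence of levels is an entry that is at least as large as all later entries. The sequence is \emph{strict} if its records have distinct levels. Let
\[
\Av(w)=\{\ell: w\ell\text{ is strict}\},\qquad \cnt(w)=\sum_{\ell\in\Av(w)}2^\ell ,
\]
and call the levels in $\Av(w)$ \emph{available}. Initially all levels are available. Directly from the definition,
\begin{equation}\label{eq:av}
\Av(w\ell)=\{j\in\Av(w):j>\ell\}\;\cup\;
\begin{cases}\{0,\dots,\ell-1\}&\text{if }\ell\in\Av(w),\\ \emptyset&\text{otherwise.}\end{cases}
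\end{equation}
So appending a level never increases $\cnt$, and appending an available level decreases it. If no level below $\ell$ is available, appending $\ell$ decreases $\cnt$ by at most $1$.

A level $\ell\ge K/2$ with $\ell\bmod4\in\{2,3\}$ has \emph{colour} $\ell\bmod2$. Other levels have no colour. Let $\ans(w)$ be the colour of the last coloured record of $w$, or $0$ if there is none.

\smallskip\noindent\emph{The goal.}
We use ladders with addresses in $[2K]$. The \emph{move} $M_\ell$ is the round of height $2\ell$, and the \emph{query} $Q_\ell$ is the round of height $2\ell+1$. For a sequence $w$ of levels, $M_w$ is the corresponding sequence of moves. The goal consists of the histories
\[
\enc{M_wQ_\ell}\,\pi\,t\qquad\text{with $\ell\in\Av(w)$, and with $t=t^*$ iff $\ans(w\ell)=1$.}
\]

To apply Lemma~\ref{lem:code} we must define the records with $O(k)$ subformulas. Let $\mathit{end}$ mark the starts of cells with flag $0$. Let $x_1,\dots,x_k$ be the bits of the level in the current cell, most significant first. Put
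\begin{align*}
\mathit{ge}_0&=\mathit{end},\qquad\qquad \mathit{gt}_0=\mathit{end}\wedge\neg\X\F\,\mathit{end},\\
\mathit{lat}_j&=\neg \mathit{gt}_j\wedge\X\bigl(\neg \mathit{gt}_j\U(\mathit{ge}_j\wedge x_{j+1})\bigr),\\
\mathit{ge}_{j+1}&=\mathit{ge}_j\wedge(x_{j+1}\vee\neg \mathit{lat}_j),\\
\mathit{gt}_{j+1}&=\mathit{gt}_j\vee(\mathit{ge}_j\wedge x_{j+1}\wedge\neg \mathit{lat}_j).
\end{align*}
We claim that $\mathit{ge}_j$ marks the ends whose first $j$ bits are at least those of every later end, and that $\mathit{gt}_j$ does the same for ``greater than''. Suppose this holds for $j$, and consider a position where $\mathit{ge}_j\wedge\neg\mathit{gt}_j$ holds. The later ends with the same first $j$ bits are exactly the later $\mathit{ge}_j$ positions up to and including the next $\mathit{gt}_j$ position. So $\mathit{lat}_j$ says that one of them has bit $j+1$ set, and the claim for $j+1$ follows.

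Thus $\mathit{ge}_k$ marks the records, and strictness is $\G(\mathit{ge}_k\to\mathit{gt}_k)$. The colour of the last coloured record takes constantly many further subformulas.

\smallskip
Fix a controller that is best-effort from $us$. A \emph{$w$-history} is a history $\enc{M_w}s$ consistent with it, where $w$ avoids level $K-1$. It is not losing, because $K-1\in\Av(w)$.

\smallskip\noindent\emph{Claim 1 (lowering a round).}
Suppose a $w$-history has a consistent extension by a round of height $x$. Then it has a consistent extension by each round of smaller height that is a move $M_\ell$ with $\ell<K-1$ or a query $Q_\ell$ with $\ell\in\Av(w)$.

Let $x'<x$ be the smaller height. In the given round, the cell with address $x'$ has flag $1$. The action that produces this flag contains $t_1$, so it contains another state of $C$, which begins a loop spelling $0$. The history obtained from that outcome is neither losing nor successful. All its satisfying extensions complete the round of height $x'$, so (M2) proves the claim.

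\smallskip\noindent\emph{Claim 2 (forcing a move).}
For each $i<K-1$, every $w$-history extends to a $wvi$-history in which all levels of $v$ are below $i$.

Among its consistent extensions by moves of level below $i$, choose one with the least value of $\cnt$. By (M2), this has a consistent extension by further moves and a query $Q_j$ at an available level. Suppose all these rounds had level below $i$. Lowering $Q_j$ to $M_j$ would then give a smaller value of $\cnt$, a contradiction. So one of the rounds has level at least $i$. The first such round is $M_i$ or can be lowered to $M_i$. This proves the claim.

\smallskip\noindent\emph{Storing data.}
Let $J=\{K/8,\dots,K/4-2\}$. For $\alpha\in\{0,1\}^J$, use Claim~2 to force the levels $4j+2+\alpha_j$, in decreasing order of $j\in J$. This gives a consistent history $g_\alpha$ whose records are exactly the forced levels. If these histories lead to distinct nodes, the controller has at least $2^{K/8-1}$ nodes, and we are done.

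Otherwise let $g_\alpha$ and $g_\beta$ lead to the same node, with $\alpha_j\ne\beta_j$. Force level $4j$ after $g_\alpha$. The same sequence of states is consistent after $g_\beta$. We obtain a $w$-history $g$ and a $w'$-history $g'$ that lead to the same node. The records of each are its forced levels with index at least $j$, followed by $4j$. So $w$ and $w'$ are strict, and all levels below $K/2$ are available after both.

Call a level \emph{low} if it is below $K/2$, and let $v$ be any sequence of low levels. By \eqref{eq:av}, the same low levels are available after $wv$ and after $w'v$. For low $\ell$ we also have $\ans(wv\ell)=\alpha_j\ne\beta_j=\ans(w'v\ell)$.

\smallskip\noindent\emph{Claim 3 (no low query is allowed).}
No consistent extension of $g$ consists of low moves followed by a query at an available low level.

Otherwise, by (M2), that extension continues consistently along $\pi$ to $d$. The same states are consistent after $g'$, and the controller plays the same action at $d$ in both cases. Where the answer is $1$, (M2) requires this action to contain $t^*$. Where the answer is $0$, action $a$ wins and outcome $t^*$ loses, so (M1) requires it to omit $t^*$. This contradiction proves the claim.

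\smallskip\noindent\emph{Counting down.}
By Claim~2, $g$ has a consistent extension by low moves $M_v$ followed by $M_{K/2}$. Take one with $|v|$ least. The nodes at the starts of its $|v|+1$ moves are distinct, since otherwise we could cut some moves out.

Each of these moves is made when no smaller level is available. If one were available, Claim~1 would lower the move to a query at that level, contradicting Claim~3. So each move of $v$ decreases $\cnt$ by at most $1$. All low levels are available before $v$, and none is available after it. Hence $|v|\ge2^{K/2}-1$, and the controller has at least $2^{K/2}$ nodes.
\end{proof}

\subsection{Condition (B)}

In the next three lemmas $us$ is winning, so the controller is strong from $us$. All outcomes of its actions are then winning, which gives the following rule.
\begin{quote}
$(*)$ If all winning one-step extensions of a consistent history come from one minimal action, the controller plays that action there.
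\end{quote}
All loops and paths now lie in the core. For each of their steps we fix a minimal action containing the next state. A \emph{side tail} of a path follows it for a while and then ends with another outcome of the action fixed for the next step.

Suppose one minimal action at $s$ contains both $t_0$ and $t_1$. A \emph{stage} at $s$ is then the finite tree that plays this action and continues along $\lambda_0s$ or $\lambda_1s$. Every other outcome on the way is a leaf. In a stage, the environment either spells one bit of its choice or stops.

\begin{lemma}\label{lem:B1}
Suppose a minimal action at $s$ contains two states of the core component of $s$, and $s$ reaches a core decision in the core. Then $\be_\D(n)$ and $\str_\D(n)$ are at least $2^{2^{\Omega(n)}}$.
\end{lemma}
\begin{proof}
Let $\pi$ lead from $s$ to a state with distinct minimal actions $a_0,a_1$. A \emph{question} is a sequence of blocks $x_1<\dots<x_m$ over $[K]$, followed by a block $y\le x_m$. Its \emph{answer} is $1$ if $y$ is one of the $x_i$, and $0$ otherwise. Let $P$ be the set of bit strings that are proper prefixes of questions. The set $P$ and the sets of questions with each answer are short.

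Build a finite tree $T$ with root $us$. At $\enc{w}s$, play a stage if $w\in P$. If $w$ is a question with answer $b$, follow $\pi$, whose side tails are leaves, and then play $a_b$ and stop. For any other $w$, stop.

The goal is the set of leaves of $T$. It is a union of constantly many sets of the form in Lemma~\ref{lem:code}, and $us$ is winning. Leaving $T$ at an inner node is losing, so by $(*)$ the controller follows $T$ exactly.

For $Y\subseteq[K-1]$, consider the history that lists $Y$ in increasing order and then $K-1$. Two different sets lead to different nodes, because any $y$ in their symmetric difference leads to $a_0$ for one and to $a_1$ for the other. So there are at least $2^{K-1}$ nodes.
\end{proof}

\begin{lemma}\label{lem:B2}
Suppose $C$ is contested and no minimal action at a state of $C$ contains two states of $C$. Then $\be_\D(n)$ and $\str_\D(n)$ are at least $2^{2^{\Omega(n)}}$.
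\end{lemma}
\begin{proof}
Some minimal action at a state $r\in C$ contains a state $r'\in C$ and is not a singleton. So $\{r'\}$ is not an action at $r$, and the agent cannot force the edge $r\to r'$. Take a simple cycle in $C$ through this edge. As $C$ is branching, some state $s$ on the cycle has a second successor in $C$. Let $\lambda_0$ be the cycle, and let $\lambda_1$ be a loop through the second successor. All side tails of $\lambda_0s$ and $\lambda_1s$ end outside $C$.

Consider ladders over $[K]$ that stop at their first cell with address $K-1$. A flag is \emph{correct} if it is $1$ exactly when the previous cell with the same address exists and has flag $0$. Let $W$ be the ladder in which all flags are correct. The flags at each address alternate $0,1,0,1,\dots$. So $W$ is finite, and it visits address $i$ at least twice as often as address $i+1$. It thus has at least $2^{K-1}$ rounds.

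Let $P$ consist of the bit strings that are prefixes of such ladders and whose \emph{last} flag, if any, is correct. This language is short, since it only compares addresses with the address of the cell holding the last flag. The goal consists of
\begin{itemize}
\item the traces $\enc{w}\tau$, where $\tau$ is a side tail of $\lambda_bs$ and $wb\in P$; and
\item the traces $\enc{w}s$, where $w\in P$ is an entire ladder.
\end{itemize}
Following $W$ with the fixed actions is strong from $us$.

Let $w$ be a proper prefix of $W$ with next bit $b$, and put $\bar b=1-b$. We show that $\enc{w}st_{\bar b}$ is not winning. If $b$ is not a flag, no string of $P$ extends $w\bar b$, and the history is losing. If $b$ is a flag, a string of $P$ that extends $w\bar b$ must contain a later flag. Blocks end with $0$, so every satisfying extension passes through $\enc{w\bar b0}s$, which is not yet successful. Winning would therefore require forcing the whole loop $\lambda_0$, including $r\to r'$. This is impossible.

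Any other departure from $\enc{W}s$ is losing, unless it is a side tail of the loop that $W$ prescribes. By $(*)$, the controller plays the fixed actions all along $\enc{W}s$. Each of them has only one outcome in $C$. If two rounds of $W$ began at the same node, then $W$ would continue in the same way from both. It would then reach address $K-1$ before its last cell. So there are at least $2^{K-1}$ nodes.
\end{proof}

\begin{lemma}\label{lem:B3}
Suppose that, in the core, a free component $C$ reaches a contested component $C'$ that contains no core decision. Then $\be_\D(n)$ and $\str_\D(n)$ are at least $2^{2^{\Omega(n)}}$.
\end{lemma}
\begin{proof}
Let $s$ and $s'$ be states at which $C$ and $C'$ branch. The unique minimal action at $s'$ contains two states $t'_0,t'_1$ of $C'$, so there are stages at $s'$. Let $V$ be the tree with root $s$ that follows a shortest core path to $s'$, whose side tails are leaves, and then plays $k$ stages at $s'$. A leaf that completes all $k$ stages \emph{names} the number $i\in[K]$ spelled in them. Since $C$ is free, $s$ occurs in $V$ only at the root.

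Call a sequence $w$ of blocks over $[K]$ \emph{closed} if $K-1$ occurs at its end and nowhere else. It \emph{passes} $i$ if every block larger than $i$ is preceded by a block $i$, with no block larger than $i$ in between. The goal consists of the traces $\enc{w}\tau$ such that $w$ is closed, $\tau$ is a leaf of $V$, and $w$ passes $i$ if $\tau$ names $i$.

The leaves of $V$ are defined by a formula of size $O(k)$, by recursion on the number of stages. At every position of the loops spelling $w$, the $j$-th bit of $i$ is given by $B_j$, where
\[
B_1=\neg s'\U(s'\wedge\X t_1'),\qquad B_{j+1}=\neg s'\U(s'\wedge\X B_j).
\]
Passing $i$ means that, from the first block and after every block larger than $i$, no block larger than $i$ comes before a block $i$ has been seen. We apply Lemma~\ref{lem:code} with the $B_j$ as extra atoms that the translation leaves unchanged. This gives a goal of size $O(k)$.

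Let $Z_0=\varepsilon$ and $Z_{i+1}=Z_i\,i\,Z_i$, the Zimin words. The word $Z_{K-1}$ followed by $K-1$ is closed and passes every $i$. The agent can spell it with singleton actions, so $us$ is winning.

Take a shortest closed $w$ such that $\enc{w}s$ is consistent with the controller. By $(*)$ the controller then follows all of $V$, so $w$ passes every $i$. Hence, for each $i$, there are at least as many blocks equal to $i$ as blocks larger than $i$. It follows that $w$ has at least $2^{K-1}$ blocks. The nodes at their starts are distinct, because cutting between two of them leaves a closed word.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds come from \cite{DPZ23} and Lemmas~\ref{lem:strong} and~\ref{lem:be}. Lemma~\ref{lem:A} covers (A). Suppose (B) holds. If some contested component reaches a core decision in the core, then Lemma~\ref{lem:B1} or Lemma~\ref{lem:B2} applies. Otherwise Lemma~\ref{lem:B3} applies.

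Finally, suppose (A) fails and a branching component $C$ of the graph reaches a decision. Take $s\in C$ with two successors $t_0,t_1\in C$. Some action at $s$ meets $C$ exactly in $t_0$, so Lemma~\ref{lem:exp} applies. That lemma also gives the exponential lower bound for strong controllers.
\end{proof}

\medskip\noindent\textbf{Running Example (cont.).}
In $\D_2$, Lemma~\ref{lem:A} applies with $s=d=0$, loops $0$ and $01$, and $t^*=1$. Its goals are small because the formulas $\mathit{ge}_j$ and $\mathit{gt}_j$ are shared. Written out as trees, they have exponential length.

With one more state, a separation holds without sharing. Let the states be $0,1,2$, each with the actions $\{0,1\}$ and $\{0,1,2\}$. As before, the smaller action serves for all strong solutions and the larger for all cooperative ones. The goal asks that the states after $s_0$ form a sequence of blocks over $[K]$, with an extra bit marking the last block, followed by one more state. That state must be $2$ iff the number in the marked block occurred earlier. This variant of the language of \cite{CKS81,KV05} has a formula of length $O(k^2)$.

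Every controller is consistent with every sequence of blocks. After the marked block, (M1) and (M2) make it allow $2$ exactly when the number occurred earlier. So different sets of earlier numbers lead to different nodes. Goals of length $n$ therefore need best-effort controllers of size $2^{2^{\Omega(\sqrt n)}}$ in this domain.

\section{Conclusion}

We have shown that the doubly exponential size of the controllers built in \cite{DPZ23} can be reduced to singly exponential exactly in the domains that satisfy neither (A) nor (B). In all other domains it is optimal, up to a constant factor in the top exponent. Condition (A) can hold even when strong and cooperative solutions are memoryless. So the small overhead of best-effort synthesis on a shared automaton does not carry over to the size of the smallest plans.

Two refinements remain open. We have not determined the exact polynomials in the two lower classes. We also do not know whether (A) forces doubly exponential controllers when goals are measured by their length, even in $\D_2$.

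\end{document}
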